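# A strongly convergent selection method for the multiple-sets split feasibility problem with separately optimal operation counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present an algorithm with selection technique for the consistent multiple-sets split feasibility problem, with $s$ sets in the domain and $t$ sets in the range of an operator $A$. It converges strongly to the solution nearest to a given point. Let $R$ bound the distance from that point to the solution set, and let a bound $L\ge\|A\|$ be given. Tolerances $\varepsilon\le R$ in the domain and $\delta\le LR$ in the range are reached with $O(\min\{\sqrt s\,R/\varepsilon,(R/\varepsilon)^2\})$ selections in the domain, $O(\min\{\sqrt t\,LR/\delta,(LR/\delta)^2\})$ selections in the range, and $O(LR/\delta)$ evaluations of $A$ and $A^*$. For $s,t\ge2$, each count has the optimal order among deterministic methods, even if the other two operations are free. If no bound on $\|A\|$ is known, only the first count acquires a logarithmic factor. The algorithm stores cuts and solves finite-dimensional convex subproblems, whose cost is not counted.

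**Keywords:** Multiple-sets split feasibility problem; selection technique; strong convergence; oracle complexity

**Mathematics Subject Classifications:** 47J25; 65K05; 90C25; 90C60

## 1. Introduction

Many problems in image reconstruction and radiation therapy constrain both an unknown vector and its image under a linear operator. They are modelled by the split feasibility problem [1] and its multiple-sets version (MSSFP) [2].

Let $H_1,H_2$ be real Hilbert spaces and $A\colon H_1\to H_2$ a bounded linear operator. Let $C_1,\dots,C_s\subset H_1$ and $Q_1,\dots,Q_t\subset H_2$ be closed convex sets. The MSSFP asks for a point of
$$\Omega=\Big\{x\in\bigcap_{i=1}^sC_i:\ Ax\in\bigcap_{j=1}^tQ_j\Big\}.\tag{1}$$
We assume throughout that $\Omega\ne\emptyset$.

Yao, Postolache and Zhu [3] select a set $C_{i_n}$ farthest from $x_n$ and a set $Q_{j_n}$ farthest from $Ax_n$. With $a_n=(I-P_{C_{i_n}})x_n$ and $b_n=(I-P_{Q_{j_n}})Ax_n$, their iteration is
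$$x_{n+1}=\alpha_nu+(1-\alpha_n)\Big(x_n-\lambda_n\frac{\|a_n\|^2+\|b_n\|^2}{2\|a_n+A^*b_n\|^2}(a_n+A^*b_n)\Big),\tag{2}$$
where $0<\liminf\lambda_n\le\limsup\lambda_n<4$. They obtain weak convergence when $\alpha_n=0$, and strong convergence to $P_\Omega u$ when $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Related convergence theorems for farthest-set rules are given in [4–6].

We have made one correction in (2). The numerator in [3] contains $\|A^*b_n\|^2$ instead of $\|b_n\|^2$, and this can fail when $\|A\|>1$. For $C_1=\mathbb R$, $Q_1=\{0\}$, $Ax=2x$, $\lambda_n=2$ and $u=0$, it gives $x_{n+1}=-3(1-\alpha_n)x_n$.

Iteration (2) uses the data through three operations.

- A *$C$-selection* at $x\in H_1$ returns the index of a set $C_i$ farthest from $x$, together with $P_{C_i}x$.
- A *$Q$-selection* at $y\in H_2$ does the same for the sets $Q_j$.
- A *product* is one evaluation of $A$ or $A^*$.

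Their costs may be very different. We therefore ask how many operations of each kind are needed to find $x$ with
$$\max_i\operatorname{dist}(x,C_i)\le\varepsilon,\qquad\max_j\operatorname{dist}(Ax,Q_j)\le\delta.\tag{3}$$

No rate is stated in [3], but the Fejér inequality for (2) with $\alpha_n=0$ gives one for the best iterate. Faster rates follow from bundle methods for piecewise smooth functions, analysed by Zhang and Sra [7] and accelerated by Lin and Zhang [8], when these are applied to the largest squared distance. The table gives the orders for $\varepsilon=\delta\le R=\operatorname{dist}(u,\Omega)$, a known bound $L\ge\max\{1,\|A\|\}$, and $a=R/\varepsilon$.

| Method | $C$-selections | $Q$-selections | Products |
|---|---|---|---|
| (2), best iterate | $L^2a^2$ | $L^2a^2$ | $L^2a^2$ |
| Lin and Zhang [8] | $(s+t)La$ | $(s+t)La$ | $(s+t)La$ |
| Theorem 3.2 | $\min\{\sqrt s\,a,a^2\}$ | $\min\{\sqrt t\,La,L^2a^2\}$ | $La$ |

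Sometimes a *sweep*, which returns the projections onto all sets of one family, costs no more than a selection. Nesterov's minimax method [9, Section 2.3] then attains (3) with $O(\max\{R/\varepsilon,LR/\delta\})$ operations of every kind. Gradient sliding [10,11] separates the counts for the two terms of a sum. Applied to a weighted sum of squared distances, it needs $O(\sqrt s\,R/\varepsilon)$ $C$-sweeps and $O(\sqrt t\,LR/\delta)$ $Q$-sweeps and products.

Our purpose is to show that, up to an absolute constant, none of the three operations has to pay for the other two. Theorem 3.2 keeps the strong convergence to $P_\Omega u$ obtained in [3], with no further assumption on the problem. Its bound on products is independent of $s$ and $t$. When $L$ is known, its bound on $C$-selections is independent of $L$, $t$ and $\delta$. Theorem 3.3 gives the counts $O(R/\varepsilon)$, $O(LR/\delta)$ and $O(LR/\delta)$ for sweeps. Theorem 3.4 gives matching lower bounds for deterministic methods when $s,t\ge2$.

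Several ingredients come from earlier work. We use anchored outer approximation as in Haugazeau's method (see [12]), averaging as in accelerated level methods [8,13], and a proximal logarithmic barrier as in [14]. Comparing two cuts of the same piece follows [7], and nested loops are the principle of sliding [10,11]. The separation of the counts comes from one potential shared by all constraints. A family is consulted only after this potential has risen by an amount attached to that family. If a violation is found, the intervening work is discarded, and the new cut alone raises the potential by the same amount.

## 2. Preliminaries

For a nonempty closed convex subset $K$ of a Hilbert space, the metric projection satisfies
$$\langle y-P_Ky,\ k-P_Ky\rangle\le0\qquad(k\in K).\tag{4}$$

For $m\ge1$ and $a\ge1$, put
$$\mathcal N(m,a)=\min\{\sqrt m\,a,\ a^2\}.$$
Then $\mathcal N(m,a)\ge\mathcal N(1,a)=a$, and
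$$\theta\,\mathcal N(m,a)\le\mathcal N(m,\theta a)\le\theta^2\mathcal N(m,a)\qquad(\theta\ge1).\tag{5}$$

Consider a constraint $Bw\in K$ on a Hilbert space $H$, where $B$ is bounded and linear. A *position* is a pair $(T,S)$ with $T>0$ and $S\in H$, or the pair $(0,0)$. Below, $S$ will be a weighted sum of points with total weight $T$. Define
$$\varphi(T,S)=\tfrac12\operatorname{dist}(BS,TK)^2.$$
This function is convex, because $\operatorname{dist}(BS,TK)$ is nonnegative and is the perspective of a convex function.

At a position $(T_0,S_0)$ with $T_0>0$, let $P=P_K(BS_0/T_0)$. The *cut* generated there is the triple $(v,h,\ell)$ given by
$$v=BS_0-T_0P,\qquad h(w)=\langle v,Bw-P\rangle,\qquad\ell(T,S)=\langle v,BS-TP\rangle-\tfrac12\|v\|^2.$$
We also admit the zero cut $(0,0,0)$. Once $B^*v$ is known, $h$ and $\ell$ can be evaluated without using $B$ or $K$.

**Lemma 2.1.** *Let $(v,h,\ell)$ be a cut.*

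(i) *If $Bw\in K$, then $h(w)\le0$.*

(ii) *$\ell(T+\sigma,S+\sigma w)=\ell(T,S)+\sigma h(w)$ for all $\sigma\ge0$ and $w\in H$.*

(iii) *If $(v',h',\ell')$ is the cut of the same constraint generated at $(T',S')$, then*
$$\ell(T',S')+\tfrac12\|v-v'\|^2\le\varphi(T',S')=\ell'(T',S').$$
*In particular, $\ell\le\varphi$ at every position.*

**Proof.** Part (i) follows from (4), and (ii) from the definition. Let $P'$ be the projection defining $v'$. By (4), $\langle v,P'-P\rangle\le0$, so
$$\ell(T',S')\le\langle v,v'\rangle-\tfrac12\|v\|^2=\tfrac12\|v'\|^2-\tfrac12\|v-v'\|^2.$$
Both $\varphi(T',S')$ and $\ell'(T',S')$ equal $\frac12\|v'\|^2$. Finally, $\ell(0,0)\le0=\varphi(0,0)$. ∎

## 3. Main results

We first describe a finite procedure for fixed tolerances. Its input consists of $u,x'\in H_1$ and positive numbers $\varepsilon,\delta,\beta,\rho$ with $\rho\ge\max\{\varepsilon,\delta/\beta\}$. Here $\beta$ is a guess for $\|A\|$ and $\rho$ is a guess for the distance to the solutions.

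Let $H=H_1\times H_2$ and $U=(u,Ax'/\beta)$. We impose three groups of constraints on $w=(x,y)$.

| Constraints | Size | Tolerance |
|---|---|---|
| $x\in C_i$, $1\le i\le s$ | $s$ | $\varepsilon$ |
| $y\in\beta^{-1}Q_j$, $1\le j\le t$ | $t$ | $\delta/(3\beta)$ |
| $\frac12(Ax/\beta-y)\in\{0\}$ | $1$ | $\delta/(3\beta)$ |

The last one is the *coupling constraint*. Write every constraint as $B_iw\in K_i$, with associated function $\varphi_i$. The common solution set is $Z=\{(x,Ax/\beta):x\in\Omega\}$. If $(x,y)$ meets all three tolerances, then $x$ satisfies (3), since
$$\operatorname{dist}(Ax,Q_j)\le\|Ax-\beta y\|+\operatorname{dist}(\beta y,Q_j)\le\tfrac23\delta+\tfrac13\delta.$$

For a group $J_\nu$ of size $m_\nu$ and tolerance $r_\nu$, set
$$\kappa=\frac1{2400},\qquad\eta_\nu=\frac{\kappa\rho^2}{\mathcal N(m_\nu,\rho/r_\nu)},\qquad\tau_\nu=\frac{48m_\nu\eta_\nu}{\rho^2},\qquad\omega_\nu=\frac{r_\nu^2}2.\tag{6}$$
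Number the groups so that $\eta_1\ge\eta_2\ge\eta_3$, and put $\eta_4=\eta_3$ and $\sigma_0=\eta_3/\rho^2$.

Call $J_\nu$ *small* if $\sqrt{m_\nu}\,r_\nu<\rho$, and *large* otherwise. Put $\mu_\nu=16\eta_\nu$ for small groups and $\mu_\nu=0$ for large groups. From (6),
$$\tau_\nu\eta_\nu=48\kappa^2r_\nu^2\ \text{ for small groups},\qquad\eta_\nu=\kappa r_\nu^2\ \text{ for large groups},\tag{7}$$
and
$$\sum_\nu\frac{\mu_\nu m_\nu}{\tau_\nu}\le\rho^2,\qquad\gamma:=\sum_\nu\mu_\nu m_\nu=16\kappa\rho\sum_{J_\nu\text{ small}}\sqrt{m_\nu}\,r_\nu\le\frac{\rho^2}{50}.\tag{8}$$

A position is *$\nu$-admissible* if $\varphi_i(T,S)\le\omega_\nu T$ for all $i\in J_\nu$. For $T>0$, a *test* of $J_\nu$ finds a constraint maximizing $\varphi_i(T,S)$ and generates its cut. It thus decides $\nu$-admissibility. A test costs one $C$-selection, one $Q$-selection or two products, according to the group.

A *state* $\Sigma$ consists of a position $(T,S)$ and finitely many stored cuts for each constraint, including the zero cut. We require $\ell(T,S)\le\omega_\nu T$ for each stored cut in group $J_\nu$. The *slack* of such a cut is the affine function
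$$p(w)=\frac{\omega_\nu(T+\tau_\nu)-\ell(T+\tau_\nu,S+\tau_\nu w)}{\tau_\nu}=\omega_\nu-h(w)+\frac{\omega_\nu T-\ell(T,S)}{\tau_\nu}.\tag{9}$$
Let $p_i$ be the minimum of the slacks of constraint $i$, and define
$$X=\{w:h(w)\le0\text{ for all stored cuts}\},$$
$$\Psi(w)=\frac12\|w-U\|^2-\sum_{\nu=1}^3\mu_\nu\sum_{i\in J_\nu}\log\frac{p_i(w)}{\omega_\nu}\qquad(w\in X).$$

By Lemma 2.1(i), $Z\subset X$. Each $p_i$ is concave and at least $\omega_\nu$ on $X$. Hence $\Psi$ is continuous and strongly convex on $X$, and $\Psi(w)\le\frac12\|w-U\|^2$. Its unique minimizer is the *centre* of $\Sigma$. Put
$$\Phi(\Sigma)=\min_X\Psi,\qquad W(\Sigma)=\Phi(\Sigma)+5\rho^2T.$$

States change in two ways. A *move* replaces $(T,S)$ by $(T+\sigma_0,S+\sigma_0z)$, where $z$ is the centre. An *insertion* stores a new cut in a group for which the position is admissible. By Lemma 2.1, both produce states. A *chain* is a finite succession of moves and insertions.

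**Algorithm 3.1.** Let $\mathrm{Advance}_4(\Sigma)$ be the result of one move from $\Sigma$. For $\nu=3,2,1$, define $\mathrm{Advance}_\nu(\Sigma)$ as follows.

1. Set $\Sigma'=\Sigma$.
2. While $W(\Sigma')<W(\Sigma)+\eta_\nu$, replace $\Sigma'$ by $\mathrm{Advance}_{\nu+1}(\Sigma')$.
3. If the position has not changed, return $\Sigma'$. Otherwise test $J_\nu$ at the position of $\Sigma'$. If that position is $\nu$-admissible, return $\Sigma'$. If it is not, discard $\Sigma'$ and return $\Sigma$ with the new cut inserted.

A *run* starts at the position $(0,0)$ with only zero cuts. It applies $\mathrm{Advance}_1$ as long as $T<1$ and $\Phi\le\rho^2/2$. If it stops with $T\ge1$, it *succeeds* and returns $\bar w=S/T$. Otherwise it *fails* and returns the current centre as $\bar w$.

The run is instead *interrupted*, with no output, as soon as one of the following checks is violated.

- Before a coupling cut with vector $v'$ is inserted, check that $\|A^*(v'-v)\|\le\beta\|v'-v\|$ for every stored coupling vector $v$.
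- Before returning $\bar w$, write $\bar w-U=(d_1,d_2)$ and check that $\|A^*d_2\|\le\beta\|d_2\|$.

**Remark 3.1.** An interruption implies $\beta<\|A\|$. The first check needs no new products. It ensures that
$$\|B_i^*(v'-v)\|\le\|v'-v\|\tag{10}$$
for each inserted vector $v'$ and each stored vector $v$ of the same constraint, including $v=0$. For the other two groups, (10) is automatic.

The centre lies in $U+\operatorname{span}\{B_i^*v:v\text{ stored}\}$. Finding it is therefore a finite-dimensional convex problem that requires no selections or products.

We first estimate the effect of moves.

**Lemma 3.1.** *Let a chain starting at $\Sigma$ contain $k\ge1$ moves, made from states $\Sigma_0,\dots,\Sigma_{k-1}$ with centres $z_0,\dots,z_{k-1}$. Let $\bar z$ be the mean of these centres, and let $X$ and $\Psi$ belong to $\Sigma$. Then $\bar z\in X$ and*
$$\Psi(\bar z)\le\frac1k\sum_{j=0}^{k-1}\Phi(\Sigma_j)+k\eta_3.\tag{11}$$
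*Moreover, every move increases $W$ by at least $\eta_3$, and no insertion decreases $W$.*

**Proof.** Each $\Sigma_j$ contains the cuts of $\Sigma$, so $z_j\in X$ and $\bar z\in X$. Fix $i\in J_\nu$ and a cut of constraint $i$ in $\Sigma$ whose slack satisfies $p(\bar z)=p_i(\bar z)$. By (9) and Lemma 2.1(ii), its slack in $\Sigma_j$, evaluated at $z_j$, is
$$p(z_j)+\frac{\sigma_0}{\tau_\nu}\sum_{l<j}\big(\omega_\nu-h(z_l)\big).$$
All the numbers $\omega_\nu-h(z_l)$ are positive. The sum is therefore at most $k(\omega_\nu-h(\bar z))\le kp(\bar z)$. Writing $p_i^j$ for the minimal slack in $\Sigma_j$, we obtain
$$\frac1k\sum_jp_i^j(z_j)\le\Big(1+\frac{k\sigma_0}{\tau_\nu}\Big)p_i(\bar z).$$
By Jensen's inequality,
$$-\log p_i(\bar z)\le-\frac1k\sum_j\log p_i^j(z_j)+\frac{k\sigma_0}{\tau_\nu}.$$
Multiply by $\mu_\nu$ and sum over the constraints. Convexity of the squared norm and (8) give (11).

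Now apply (11) to two consecutive moves from $\Sigma_0=\Sigma$. Since $\Psi(\bar z)\ge\Phi(\Sigma_0)$, we get $\Phi(\Sigma_1)\ge\Phi(\Sigma_0)-4\eta_3$. A move adds $5\eta_3$ to $5\rho^2T$, so $W$ rises by at least $\eta_3$. An insertion can only shrink $X$ and decrease the functions $p_i$, so it does not decrease $\Phi$. ∎

The next lemma shows that a call makes progress whatever the result of its test.

**Lemma 3.2.** *Let $1\le\nu\le4$, and let $\Sigma$ be a state with $T\le\nu$ that is admissible for all groups of index at least $\nu$. Unless it is interrupted, $\mathrm{Advance}_\nu(\Sigma)$ returns a state $\Sigma^+$ such that:*

(a) *$\Sigma^+$ is admissible for the same groups;*

(b) *$\Sigma^+$ is reached from $\Sigma$ by a chain whose moves are made from states with $W\le W(\Sigma)+(4-\nu)\eta_\nu$;*

(c) *$W(\Sigma^+)\ge W(\Sigma)+\eta_\nu$.*

*For $\nu\le3$, interrupted or not, it calls $\mathrm{Advance}_{\nu+1}$ at most $2\eta_\nu/\eta_{\nu+1}$ times.*

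**Proof.** The case $\nu=4$ follows from Lemma 3.1. Let $\nu\le3$ and assume the lemma for $\nu+1$. We omit the subscript $\nu$ from $\eta,\tau,\mu,\omega,r$. The symbols $T,S,X,\Psi,\Phi,p_i$ refer to $\Sigma$.

Each inner call starts with $W<W(\Sigma)+\eta$. By the induction hypothesis, the moves on the chain from $\Sigma$ to the current $\Sigma'$ are made from states with
$$W\le W(\Sigma)+\eta+(3-\nu)\eta_{\nu+1}\le W(\Sigma)+(4-\nu)\eta\le W(\Sigma)+3\eta.\tag{12}$$
If there are $k$ such moves, Lemma 3.1 gives $(k-1)\eta_3\le3\eta$. Thus
$$k\eta_3\le4\eta,\qquad\sigma:=k\sigma_0\le4\eta/\rho^2\le\min\{1,\tau\}.\tag{13}$$
In particular, each successive inner call satisfies the hypotheses for $\nu+1$. Each completed one raises $W$ by at least $\eta_{\nu+1}$, so there are at most $1+\eta/\eta_{\nu+1}\le2\eta/\eta_{\nu+1}$ calls.

If $\Sigma'$ is returned, (a)–(c) follow. Otherwise $k\ge1$, and $\Sigma^+$ is $\Sigma$ with a new cut $(v',h',\ell')$ of some constraint $i\in J_\nu$. Then (a) and (b) are immediate, and it remains to prove (c).

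The tested position is $(T',S')=(T+\sigma,S+\sigma\bar z)$, with $\bar z$ as in Lemma 3.1. Since $T$ does not decrease along a chain, (12) gives $\Phi(\Sigma_j)\le\Phi+3\eta$. By (11) and (13),
$$\Psi(\bar z)\le\Phi+7\eta.\tag{14}$$

Suppose that $\Phi(\Sigma^+)<\Phi+\eta$, and let $w$ be the centre of $\Sigma^+$. Then $w\in X$, $h'(w)\le0$ and $\Psi(w)<\Phi+\eta$. Put $a=p_i(\bar z)$ and $b=p_i(w)$. Concavity of the minimal slacks yields
$$\Phi\le\Psi\Big(\frac{w+\bar z}2\Big)\le\Phi+4\eta-\frac18\|w-\bar z\|^2-\mu\log\frac{a+b}{2\sqrt{ab}}.$$
Both subtracted terms are nonnegative, so
$$\|w-\bar z\|^2\le32\eta,\qquad\mu\log\frac{a+b}{2\sqrt{ab}}\le4\eta.\tag{15}$$

*Case 1: $J_\nu$ is large.* Let $P'$ be the projection defining $v'$. By (4) and the admissibility of $(T,S)$,
$$\langle v',B_iS-TP'\rangle\le\|v'\|\operatorname{dist}(B_iS,TK_i)\le\|v'\|\,r\sqrt T.$$
The violation at $(T',S')$ gives
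$$\langle v',B_iS'-T'P'\rangle=\|v'\|^2>\|v'\|\,r\sqrt{T'}.$$
Since $T'\le4$, we have $\sqrt{T'}-\sqrt T\ge\sigma/4$. Subtracting the two estimates gives $h'(\bar z)>\|v'\|r/4$. As $h'(w)\le0$, (10) implies $\|w-\bar z\|>r/4$. But (7) and (15) give $\|w-\bar z\|^2\le32\kappa r^2<r^2/16$, a contradiction.

*Case 2: $J_\nu$ is small.* Here $\mu=16\eta$, and (15) gives $b\le4e^{1/2}a\le8a$. Let $p'$ be the slack of the new cut in $\Sigma^+$. Then
$$\Phi+\eta>\Phi(\Sigma^+)\ge\Psi(w)+\mu\log\frac b{p'(w)}\ge\Phi+\mu\log\frac b{p'(w)}.$$
Hence $p'(w)>e^{-1/16}b\ge15b/16$, and
$$b-p'(w)\le a/2.\tag{16}$$

By Lemma 2.1(iii), $\ell'(T,S)\le\omega T$ and $\ell'(T',S')>\omega T'$. Thus $h'(\bar z)>\omega$. Since $\tau\ge\sigma$, it follows that $\ell'(T+\tau,S+\tau\bar z)>\omega(T+\tau)$, that is, $p'(\bar z)<0$.

Choose a cut $(v,h,\ell)$ of constraint $i$ in $\Sigma$ whose slack satisfies $p(w)=b$. Then
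$$g:=p(\bar z)-p'(\bar z)>a\ge\omega.\tag{17}$$
Because $h'(\bar z)>0\ge h(\bar z)$, Lemma 2.1 gives
$$\tau g=(\ell'-\ell)(T+\tau,S+\tau\bar z)\ge(\ell'-\ell)(T',S')\ge\tfrac12\|v'-v\|^2.$$
The affine function $p-p'$ has gradient $B_i^*(v'-v)$. It equals $g$ at $\bar z$, and by (16) it is at most $g/2$ at $w$. Therefore (10) and (15) imply
$$g/2\le\|v'-v\|\,\|w-\bar z\|\le\sqrt{2\tau g}\,\sqrt{32\eta}.$$
By (7), $g\le256\tau\eta=12288\kappa^2r^2<\omega$. This contradicts (17).

Hence $\Phi(\Sigma^+)\ge\Phi+\eta$ in both cases, which is (c). ∎

**Theorem 3.1.** *Every run of Algorithm 3.1 is finite and tests $J_\nu$ at most $24\kappa^{-1}\mathcal N(m_\nu,\rho/r_\nu)$ times, for $\nu=1,2,3$. If the run returns $\bar w$, then*
$$\langle U-\bar w,\ w-\bar w\rangle\le\gamma\qquad(w\in Z).\tag{18}$$
*If it succeeds, the first component of $\bar w$ satisfies (3). If it fails, then $\|\bar w-U\|>\rho$.*

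**Proof.** The initial state is admissible for all groups and has $W=0$. Every call of $\mathrm{Advance}_1$ starts with $T<1$ and $W\le11\rho^2/2$. By Lemma 3.2, there are at most $1+11\rho^2/(2\eta_1)\le6\rho^2/\eta_1$ such calls. The same lemma then bounds the number of calls of $\mathrm{Advance}_\nu$, including those whose results are later discarded, by $6\cdot2^{\nu-1}\rho^2/\eta_\nu$. Each call tests $J_\nu$ at most once, so (6) gives the stated count.

On success, admissibility and $T\ge1$ give $\operatorname{dist}(B_i\bar w,K_i)\le r_\nu/\sqrt T\le r_\nu$ for $i\in J_\nu$. This implies (3). On failure, $\frac12\|\bar w-U\|^2\ge\Phi>\rho^2/2$.

Let $z$ be the centre of any state, $w\in Z$ and $0<\theta<1$. Concavity and positivity give $p_i(z+\theta(w-z))\ge(1-\theta)p_i(z)$. Since $z$ minimizes $\Psi$,
$$0\le\theta\langle z-U,w-z\rangle+\tfrac12\theta^2\|w-z\|^2-\gamma\log(1-\theta).$$
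Dividing by $\theta$ and letting $\theta\to0$, we get $\langle U-z,w-z\rangle\le\gamma$. The left side is convex in $z$, and $\bar w$ is a centre or a mean of centres. This proves (18). ∎

We now combine runs to obtain strong convergence without knowing $\|A\|$ or $\operatorname{dist}(u,\Omega)$.

**Algorithm 3.2.** Choose $u\in H_1$, $\beta_0>0$ and positive tolerances with $\varepsilon_{n+1}\le\varepsilon_n/2$ and $\delta_{n+1}\le\delta_n/2$ for $n\ge1$. Set
$$x_0=u,\qquad\beta=\beta_0,\qquad\rho=\rho_0:=\max\{\varepsilon_1,\delta_1/\beta_0\}.$$
Given $x_{n-1}$, run Algorithm 3.1 with $x'=x_{n-1}$, $\varepsilon=\varepsilon_n$, $\delta=\delta_n$ and the current $\beta,\rho$.

- If the run is interrupted, double $\beta$ and run again.
- If it fails, double $\rho$ and run again.
- If it succeeds, let $x_n$ be the first component of $\bar w$.

**Theorem 3.2.** *Suppose that $\Omega\ne\emptyset$, and put*
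$$R=\max\{\operatorname{dist}(u,\Omega),\rho_0\},\qquad L=\max\{\|A\|,\beta_0\}.$$
*The sequence $\{x_n\}$ of Algorithm 3.2 is well defined and converges strongly to $P_\Omega u$. Each $x_n$, $n\ge1$, satisfies (3) with tolerances $\varepsilon_n,\delta_n$. There is an absolute constant $c$ such that computing $x_1,\dots,x_n$ takes at most*

(i) *$c\,\big(1+\log_2(L/\beta_0)\big)\,\mathcal N(s,R/\varepsilon_n)$ $C$-selections;*

(ii) *$c\,\mathcal N(t,LR/\delta_n)$ $Q$-selections;*

(iii) *$c\,LR/\delta_n$ products.*

*The logarithm in (i) vanishes if $\beta_0\ge\|A\|$. For any fixed problem and input, it can be omitted for all sufficiently large $n$.*

**Proof.** Let $z=P_\Omega u$. Consider a run that returns $\bar w$, and write $d=(d_1,d_2)=\bar w-U$. Apply (18) with $w=(z,Az/\beta)$. Using the final check, we get
$$\begin{aligned}\|d\|^2&\le\langle d_1,z-u\rangle+\beta^{-1}\langle A^*d_2,z-x_{n-1}\rangle+\gamma\\&\le\langle d_1,z-u\rangle+\|d_2\|\,\|x_{n-1}-z\|+\gamma.\end{aligned}\tag{19}$$
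In particular, $\|d_1\|^2-\langle d_1,z-u\rangle\le\frac14\|x_{n-1}-z\|^2+\gamma$. For a successful run, $d_1=x_n-u$, and this becomes
$$\|x_n-z\|^2+\|x_n-u\|^2\le\|z-u\|^2+\tfrac12\|x_{n-1}-z\|^2+2\gamma_n,\tag{20}$$
where $\gamma_n$ is the value of $\gamma$ in that run.

First we show, by induction over the runs, that
$$\rho\le5R,\qquad\|x_{n-1}-z\|\le2R.\tag{21}$$
Both inequalities hold initially, and an interruption changes neither. After a failure, $\|d\|>\rho$, so (8) and (19) give $\frac{49}{50}\|d\|^2\le\sqrt5\,R\|d\|$. Hence $2\rho<5R$. After a success, (8) and (20) give $\|x_n-z\|^2\le R^2+2R^2+R^2$. This proves (21).

By Remark 3.1, $\beta\le2L$, and there are at most $\lceil\log_2(L/\beta_0)\rceil$ interruptions altogether. By (21), there are finitely many failures. Thus every $x_n$ is defined, and it satisfies (3) by Theorem 3.1.

Next we prove strong convergence. The sequence $\{x_n\}$ is bounded, and the distance functions in (3) are weakly lower semicontinuous. So all weak cluster points of $\{x_n\}$ belong to $\Omega$. Consequently,
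$$\liminf_{n\to\infty}\|x_n-u\|\ge\|z-u\|.$$
Also $\gamma_n\to0$ by (8), because $\rho$ is bounded and all three tolerances tend to zero. It follows from (20) that the finite number $D=\limsup\|x_n-z\|^2$ satisfies $D\le D/2$. Hence $x_n\to z$.

Finally we count operations. By Theorem 3.1 and (5), a run uses
$$O(\mathcal N(s,\rho/\varepsilon)),\qquad O(\mathcal N(t,\beta\rho/\delta)),\qquad O(\beta\rho/\delta)$$
operations of the three kinds, with absolute constants. The last count includes $Ax'$ and $A^*d_2$.

The ratio $\beta\rho/\delta$ at least doubles from each run to the next. It is at most $10LR/\delta_n$ in the run producing $x_n$. Summing by means of (5) gives (ii) and (iii).

The ratio $\rho/\varepsilon$ is nondecreasing, is at most $5R/\varepsilon_n$, and at least doubles after every uninterrupted run. The uninterrupted runs therefore use $O(\mathcal N(s,R/\varepsilon_n))$ $C$-selections in total. Each interrupted run obeys the same bound, which proves (i). The total cost of all interrupted runs is finite, whereas $\mathcal N(s,R/\varepsilon_n)\to\infty$. This gives the last assertion. ∎

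When all projections onto a family are available, its size disappears from the count.

**Theorem 3.3.** *Suppose that sweeps are available for one or both of the families $\{C_i\}$ and $\{Q_j\}$. Algorithm 3.1 can be modified so that Theorem 3.2 holds with sweeps in place of selections for those families, and with their sizes replaced by $1$.*

*In particular, if both families are swept and $\beta_0\ge\|A\|$, then computing $x_1,\dots,x_n$ takes $O(R/\varepsilon_n)$ projections onto each $C_i$, $O(LR/\delta_n)$ projections onto each $Q_j$, and $O(LR/\delta_n)$ products.*

**Proof.** For a swept group $J_\nu$, use $m_\nu=1$ in (6) and put $\mu_\nu=0$. Then (8) remains valid with this group omitted from the sums. Dropping the subscript, we have $\tau\eta=48\kappa^2r^2$.

Modify $\mathrm{Advance}_\nu(\Sigma)$ as follows. Let $z$ be the centre of $\Sigma$. In Step 1, use one sweep to generate the cuts of all constraints of $J_\nu$ at $(T+\tau,S+\tau z)$, and insert them into $\Sigma'$. Perform Step 2, and return $\Sigma'$ without a test.

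In Lemma 3.2, only the $\nu$-admissibility of $\Sigma'$ needs a new proof. We may assume that the chain contains a move. Estimates (12)–(14) still hold, so strong convexity gives $\|\bar z-z\|^2\le14\eta$.

Let $(v,h,\ell)$ be the cut of constraint $i\in J_\nu$ inserted in Step 1. It is present at every move, so $h(\bar z)\le0$. Since $\|B_i\|\le1$,
$$\begin{aligned}\varphi_i(T+\tau,S+\tau\bar z)&\le\tfrac12\|v+\tau B_i(\bar z-z)\|^2\\&=\ell(T,S)+\tau h(\bar z)+\tfrac12\tau^2\|B_i(\bar z-z)\|^2\\&\le\omega T+7\tau^2\eta\le\omega(T+\tau).\end{aligned}$$
We also have $\varphi_i(T,S)\le\omega T$ and $\sigma\le\tau$. Convexity of $\varphi_i$ now gives $\varphi_i(T+\sigma,S+\sigma\bar z)\le\omega(T+\sigma)$, as required. The proofs of Theorems 3.1 and 3.2 apply without further change. ∎

We finish with lower bounds. Their proof adapts the classical chain construction and resisting oracle [9,15]. Splitting a chain into even and odd links, and taking orthogonal copies of it, are devices also used in [16].

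**Theorem 3.4.** *Let $H_1=H_2=\ell^2$, $s,t\ge2$, $0<\varepsilon\le R$ and $0<\delta\le LR$. Consider a deterministic method that accesses the data only through selections and products. Suppose that it returns a point satisfying (3) for every problem with $\|A\|\le L$ and $\operatorname{dist}(0,\Omega)\le R$. Then its worst-case numbers $N_C,N_Q,N_A$ of the three operations satisfy*
$$N_C+1\ge\frac{\mathcal N(s,R/\varepsilon)}{36},\qquad N_Q+1\ge\frac{\mathcal N(t,LR/\delta)}{36},\qquad N_A+1\ge\frac{LR}{2\delta}.$$
*If sweeps replace selections for a family, its bound holds with the size replaced by $1$.*

**Proof.** Suppose that $N=N_C$ is finite. Take $A=LI$ and $Q_j=H_2$, so that only $C$-selections give information. Put
$$q=\min\{\lfloor s/2\rfloor,N+1\},\qquad M=\lfloor N/q\rfloor+2,\qquad a=R/\sqrt{qM}.$$
We shall choose orthonormal vectors $e_{b,k}$ for $1\le b\le q$ and $1\le k\le M$. Write $\xi_{b,k}=\langle x,e_{b,k}\rangle$.

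In block $b$, link $0$ is the equation $\xi_{b,1}=a$, and link $k$ is the equation $\xi_{b,k}=\xi_{b,k+1}$ for $1\le k<M$. Let $C_{2b-1}$ be defined by the odd links and $C_{2b}$ by the even links. Any remaining sets are $H_1$. The point $a\sum e_{b,k}$ is a solution of norm $R$.

Initially fix only the vectors $e_{b,1}$. Every other vector will be chosen orthogonal to the vectors already fixed and to all points queried up to that moment. The distances from a query point to the sets are then determined by the fixed vectors. Break ties by the smallest index. Links of equal parity involve disjoint coordinates, so the selected projection involves at most one unfixed vector, namely the next one in its block. Fix that vector and answer the query.

When the method returns $x$, choose the remaining vectors orthogonal to $x$ as well. All answers agree with the resulting problem.

Some block $b$ was selected at most $M-2$ times, so $\xi_{b,M}=0$ at the output. Its $M$ link residuals $a-\xi_{b,1}$ and $\xi_{b,k}-\xi_{b,k+1}$ sum to $a$. By the Cauchy–Schwarz inequality,
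$$2\varepsilon^2\ge\operatorname{dist}(x,C_{2b-1})^2+\operatorname{dist}(x,C_{2b})^2\ge\frac{a^2}{2M}.$$
Since $qM\le3(N+1)$, this gives
$$\varepsilon\ge\frac{R\sqrt q}{6(N+1)}.$$
Either $q=N+1$ or $q\ge s/3$, and the first bound follows. For sweeps, take $q=1$. The two projections together involve at most one unfixed vector, so the same argument applies.

For the second bound, take $C_i=H_1$ and $A=LI$, and construct the sets $Q_j$ in the same way, with $LR$ in place of $R$.

For the third, suppose that $N=N_A$ is finite and put $a=R/\sqrt{N+1}$. With orthonormal systems $e_1,\dots,e_{N+1}$ in $H_1$ and $f_0,\dots,f_N$ in $H_2$, and with $e_0=0$, define
$$Ax=\frac L2\sum_{k=0}^N\langle x,e_{k+1}-e_k\rangle f_k,\qquad C_i=H_1,\qquad Q_j=\Big\{\frac{La}2f_0\Big\}.$$
Then $\|A\|\le L$, and $a\sum e_k$ is a solution of norm $R$.

Fix $f_0$ initially. At the $k$th product, fix $e_k$ and $f_k$, orthogonal to the vectors already fixed and to all arguments of products so far. This determines the answer. At the end, choose the remaining vectors in the same way, with $e_{N+1}$ also orthogonal to the output $x$. The $N+1$ coordinates of $Ax-(La/2)f_0$ sum to $-La/2$. Hence
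$$\delta\ge\frac{La}{2\sqrt{N+1}}=\frac{LR}{2(N+1)}.$$
This completes the proof. ∎

**Remark 3.2.** For the class of problems in Theorem 3.4, take $u=0$, $\beta_0=L$, $\varepsilon_1=\varepsilon$ and $\delta_1=\delta$ in Algorithm 3.2. The computation of $x_1$ then attains the orders of all three lower bounds simultaneously.

## 4. Concluding remarks

We have given a selection method that converges strongly to the nearest solution of every consistent MSSFP. When a bound on $\|A\|$ is supplied and $s,t\ge2$, its numbers of domain selections, range selections and products are simultaneously optimal in order among deterministic methods. The same holds when selections are replaced by sweeps. Without such a bound, only the domain count acquires a logarithmic factor.

These results concern operations on the problem data. Unlike (2), the method stores cuts and computes each centre exactly, and its absolute constants are large. We do not know whether the same three bounds can be attained with an explicit update and a bounded number of stored vectors.
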